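# A Sharp Polylogarithmic Bound for the Linearized Exchange Method in Fixed Dimension with Application to Kelley's Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the exchange method for convex semi-infinite programs in $n$ variables. Each iteration adds the linearization of a constraint whose violation is at least a fixed fraction of the largest violation. The problem is assumed feasible, with a compact convex domain and uniformly Lipschitz constraints. For fixed $n$, we prove that the method reaches tolerance $\varepsilon$ in $O(\log^n(1/\varepsilon))$ iterations, provided the subproblems have unique solutions or ties are broken by a fixed rule such as least norm. No smoothness, constraint qualification or structure of the index set is needed, and the exponent $n$ is sharp. As an application, Kelley's cutting plane method with such a rule has worst-case complexity $\Theta(\log^{p+1}(1/\varepsilon))$ for Lipschitz convex functions of $p\ge2$ variables, with $p$ fixed. The same upper bound holds for the fully corrective Frank–Wolfe method with a differentiable convex objective.

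**Keywords:** Semi-infinite programming, Constrained semismooth equations, Exchange method, Kelley's method, Iteration complexity

**AMS Classification** 90C34 90C25 65K05

## 1. Introduction

This paper concerns the semi-infinite programming (SIP) problem

$$\min f(x),\quad \text{s.t. } g(x,v)\le0\ \ (v\in V),\quad x\in\Omega, \tag{1}$$

where $\Omega\subset R^n$ is compact and convex, $V$ is an arbitrary nonempty set, and $f$ and all $g(\cdot,v)$ are convex. With $G(x)=\sup_{v\in V}g(x,v)$, the feasible points are the solutions of the constrained semismooth equation $\max\{G(x),0\}=0$, $x\in\Omega$.

Such problems occur in Chebyshev approximation, engineering design and robust optimization [6, 11]. A numerical method has to decide which finitely many indices to use. One approach fixes a grid in $V$. Its error is in general only a power of the mesh size [15, 17]. Another rewrites the KKT system as a semismooth equation and smooths it [14]. Yu, Liu and Kong [18] combine the two with a spectral projected gradient method. They need a grid and a guess of the number of active indices, which is at most $n$, and they obtain no rate.

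The classical way to avoid both the grid and the guess is the exchange method of Cheney and Goldstein [4] and Kelley [8]; see also Blankenship and Falk [3]. It solves a relaxation of (1), finds a most violated constraint, adds it, and repeats. A packing argument bounds the number of iterations by $O(\varepsilon^{-n})$ [11]. For strongly convex objectives an $O(1/k)$ rate is known [13]. Linear and quadratic rates have been proved for variants of the method under smoothness and nondegeneracy assumptions [5, 16].

In the other direction, an example in [12, Section 3.3] shows that Kelley's method can need a number of iterations exponential in the dimension. Stabilized methods [10] were designed to avoid such behaviour. That example, however, depends on the accuracy only through $\log(1/\varepsilon)$. To our knowledge, it was not known whether the true dependence on $1/\varepsilon$ in fixed dimension is logarithmic or polynomial.

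We show that it is neither. When the added constraints are linearized and ties are broken consistently, the worst-case number of iterations for fixed $n$ is

$$\Theta\big(\log^n(1/\varepsilon)\big).$$

The upper bound holds for every feasible problem with uniformly Lipschitz convex constraints. The exponent comes from Radon's theorem, which also underlies the bound $n$ on the number of active indices. Both provisos matter: without either one, the method can need order $\varepsilon^{-(n-1)/2}$ iterations.

Section 2 states the assumptions and the algorithm, and Section 3 proves the upper bound. Section 4 applies it to Kelley's method and to the fully corrective Frank–Wolfe method. Section 5 constructs the worst-case examples, and Section 6 discusses the limits of the results.

## 2. Preliminaries and Algorithm

Throughout, $\|\cdot\|$ is the Euclidean norm.

**Assumption 2.1** The set $\Omega$ is compact, convex and contained in the unit ball. The function $f$ is convex and continuous on $\Omega$. Each $g(\cdot,v)$ is convex and 1-Lipschitz on $R^n$. Problem (1) has a feasible point $\bar x$.

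Then $G$ is convex and 1-Lipschitz, and $G\le2$ on $\Omega$. Let $f^*$ be the optimal value. If instead $\Omega$ lies in a ball of radius $\varrho$ and the Lipschitz constant is $M$, rescaling replaces $\varepsilon$ by $\varepsilon/(M\varrho)$ in all bounds.

**Definition 2.1** A *selection rule* is a fixed list $\Phi=(f,f_1,\dots,f_q)$, $q\ge0$, of continuous convex functions on $\Omega$ that has a unique lexicographic minimizer on every set to which the algorithm applies it.

If the subproblems have unique solutions, for example when $f$ is strictly convex, one can take $q=0$. In general one can take $q=1$ and $f_1=\|x\|^2$ (the least norm rule), or take $f_1,\dots,f_n$ to be the coordinates (the lexicographic rule).

**Algorithm 2.1**

Step 0. Choose $\theta\in(0,1]$, $\varepsilon\in(0,2)$ and a selection rule $\Phi$. Set $P_1=\Omega$ and $k=1$.

Step 1. Let $x_k$ be the lexicographic minimizer of $\Phi$ on $P_k$.

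Step 2. If $G(x_k)\le\varepsilon$, stop.

Step 3. Find $v_k\in V$ with $g(x_k,v_k)\ge\theta G(x_k)$ and a subgradient $\xi_k$ of $g(\cdot,v_k)$ at $x_k$. Define the cut

$$\ell_k(x)=g(x_k,v_k)+\langle\xi_k,x-x_k\rangle .$$

Step 4. Set $P_{k+1}=\{x\in P_k:\ell_k(x)\le0\}$ and $k:=k+1$, and go to Step 1.

For $\theta=1$ we assume that the supremum defining $G(x_k)$ is attained. If $g$ is affine in $x$, the cut is the constraint itself.

**Lemma 2.1** Suppose the algorithm has produced the cuts $\ell_1,\dots,\ell_m$. For $j,k\le m$:

(a) $\ell_k(x_j)\le G(x_j)$ and $\ell_k(x_k)\ge\theta G(x_k)$;

(b) $\ell_k$ is nonpositive at every feasible point, and $\ell_k(x_j)\le0$ if $j>k$;

(c) for every $y\in\mathrm{conv}\{x_1,\dots,x_k\}$ there is $l\le k$ with $\ell_l(y)>0$.**Proof.** Parts (a) and (b) follow from $\ell_k\le g(\cdot,v_k)\le G$ and Steps 3 and 4.

For (c), let $y=\sum_{j\le k}\alpha_jx_j$ be a convex combination, and let $\preceq$ denote the lexicographic order. Since $x_k\in P_j$, we have $\Phi(x_j)\preceq\Phi(x_k)$ for $j\le k$. The lexicographic order extends the componentwise order and is preserved by nonnegative linear combinations. Hence

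$$\Phi(y)\preceq\sum_j\alpha_j\Phi(x_j)\preceq\Phi(x_k).$$

If $\ell_l(y)\le0$ for all $l\le k$, then $y\in P_k$, so $y=x_k$ by uniqueness. This contradicts $\ell_k(x_k)>0$. ∎

By (b), every $P_k$ contains the feasible set. Thus the algorithm is well defined and $f(x_1)\le f(x_2)\le\dots\le f^*$. The iteration count below uses $f$ and the selection rule only through (c).

## 3. Global convergence

Throughout this section, Assumption 2.1 holds and the algorithm has produced $m$ cuts, so that $G(x_k)>\varepsilon$ for $k\le m$.

The idea is to test each new cut at a suitable average of earlier iterates. Only $O(\log(1/\varepsilon))$ cuts remove the current average. Between two such cuts we repeat the argument with a new average. The first lemma shows that this recursion has depth at most $n$.

**Definition 3.1** A *chain of length $r$* consists of indices $0=k_0<k_1<\dots<k_r\le m$ and points

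$$z_i\in\mathrm{conv}\{x_j:k_{i-1}<j\le k_i\},\qquad i=1,\dots,r,$$

such that $\ell_l(z_i)\le0$ whenever $k_i<l\le k_r$.

**Lemma 3.1** Every chain has length at most $n$.

**Proof.** Put $z_{r+1}=\bar x$. We first observe that

$$\ell_l(z_j)\le0\qquad\text{if } k_{i-1}<l\le k_i\text{ and } j\ne i. \tag{2}$$

For $j<i$ this is part of the definition. For $j>i$ it follows from Lemma 2.1(b), because $z_j$ is either feasible or a convex combination of iterates later than $x_l$.

Suppose $r\ge n+1$. By Radon's theorem, there are disjoint sets $I,I'\subset\{1,\dots,r+1\}$ and a point

$$y\in\mathrm{conv}\{z_j:j\in I\}\cap\mathrm{conv}\{z_j:j\in I'\}.$$

One of the two sets omits $r+1$, so $y\in\mathrm{conv}\{x_1,\dots,x_{k_r}\}$. By Lemma 2.1(c), $\ell_l(y)>0$ for some $l\le k_r$. Let $k_{i-1}<l\le k_i$. One of the two sets omits $i$, so (2) gives $\ell_l(y)\le0$, a contradiction. ∎

Set

$$D=n+1,\qquad K=D(9D/\theta)^D,\qquad Q=K\log_2(8/\varepsilon).$$

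The next lemma constructs the averages. Its determinant-doubling step is the one used for barycentric spanners in [1].

**Lemma 3.2** Let $J\subset\{1,\dots,m\}$ be a nonempty interval of integers. There are indices $\min J=j_1<\dots<j_s$ in $J$, with $s\le Q$, and points $u_t\in\mathrm{conv}\{x_j:j\in J,\ j\le j_t\}$ such that

$$\ell_l(u_t)\le0\qquad\text{for } j_t<l<j_{t+1},\quad t=1,\dots,s,$$

where $j_{s+1}=\max J+1$.

**Proof.** Define vectors in $R^D$ by

$$y_k=\frac{(x_k,1)}{G(x_k)},\qquad a_k=(\xi_k,\ell_k(0)).$$

Then $\langle a_k,y_j\rangle=\ell_k(x_j)/G(x_j)$, and Lemma 2.1 gives

$$\langle a_k,y_j\rangle\le1\ \ (\text{all } j),\qquad\langle a_k,y_k\rangle\ge\theta,\qquad\langle a_k,y_j\rangle\le0\ \ (j>k). \tag{3}$$

We have $\|y_k\|\le\sqrt2/\varepsilon$, and the last coordinate of $y_k$ is at least $1/2$. Also $\|\xi_k\|\le1$, and $\ell_k$ vanishes at a point of the segment $[\bar x,x_k]$, so $|\ell_k(0)|\le1$. Thus every coordinate of $a_k$ lies in $[-1,1]$.

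*Construction.* We maintain a basis $b_1,\dots,b_D$ of $R^D$, initially the standard basis divided by 5. Starting from $j_1=\min J$, process $j_t$ as follows.

1. Write $y_{j_t}=\sum_i\alpha_ib_i$. If some $|\alpha_i|>2$, replace one such $b_i$ by $y_{j_t}$.
2. Let $w_t$ be the sum of the basis vectors that have been inserted by replacements and are still in the basis.
3. Let $j_{t+1}$ be the first $l\in J$ with $l>j_t$ and $\langle a_l,w_t\rangle>0$. If there is none, set $s=t$ and finish.

A replacement occurs at $j_1$, since there $\alpha_D\ge5/2$. From then on the basis contains at least one $y_j$. Hence $w_t$ is a positive multiple of $(u_t,1)$ for a point $u_t$ in the required convex hull. The required inequalities hold by the choice of $j_{t+1}$. It remains to bound $s$.

*Replacements.* Each replacement at least doubles the absolute value of the determinant of the basis. This value starts at $5^{-D}$ and, by Hadamard's inequality, never exceeds $(\sqrt2/\varepsilon)^D$. So there are at most $D\log_2(8/\varepsilon)$ replacements.

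*Indices between replacements.* Consider a maximal string of consecutive indices $j_t$ at which no replacement occurs. The basis and the vector $w=w_t$ are those left by the preceding replacement. For every $l$ in the string, $\langle a_l,w\rangle>0$.

The numbers $\langle a_l,b_i\rangle$ belonging to inserted vectors are at most 1 by (3), and their sum is positive. The sum of their absolute values is therefore at most twice their number. The remaining basis vectors satisfy $|\langle a_l,b_i\rangle|\le1/5$. Thus

$$\sum_{i=1}^D|\langle a_l,b_i\rangle|\le2D.$$

Let $l<l'$ be in the string, and let $\alpha,\alpha'\in[-2,2]^D$ be the coordinates of $y_l,y_{l'}$ in the basis. By (3),

$$\theta\le\langle a_l,y_l-y_{l'}\rangle\le2D\|\alpha-\alpha'\|_\infty .$$

So the string has at most $(8D/\theta+1)^D$ elements. Every string is preceded by a replacement, and $D/\theta\ge2$. Therefore

$$s\le D\log_2(8/\varepsilon)\,\big[1+(8D/\theta+1)^D\big]\le Q.\qquad∎$$

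We can now prove the main result.

**Theorem 3.1** Under Assumption 2.1, Algorithm 2.1 stops after at most

$$2K^n\big(\log_2(8/\varepsilon)\big)^n$$

cuts. Its last iterate $x$ satisfies $x\in\Omega$, $G(x)\le\varepsilon$ and $f(x)\le f^*$.

**Proof.** Say that a possibly empty interval $J=\{k_r+1,\dots,k\}$, $k\le m$, *continues* a chain of length $r$ if $\ell_l(z_i)\le0$ for all $l\in J$ and $i\le r$. Define $T_n=0$ and $T_r=Q(1+T_{r+1})$ for $0\le r<n$. We prove by downward induction on $r$ that every such interval has at most $T_r$ elements.

Let $r=n$. If $J$ were nonempty, we could extend the chain by the index $k_n+1$ and the point $x_{k_n+1}$. This contradicts Lemma 3.1.

Let $r<n$ and let $J$ be nonempty. Apply Lemma 3.2 to $J$. For each $t\le s$, the index $k_{r+1}=j_t$ and the point $z_{r+1}=u_t$ extend the chain to length $r+1$. The interval $\{l:j_t<l<j_{t+1}\}$ continues the extended chain, so it has at most $T_{r+1}$ elements. Hence $|J|\le s(1+T_{r+1})\le T_r$.

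The interval $\{1,\dots,m\}$ continues the chain of length zero. Thus

$$m\le T_0=Q+Q^2+\dots+Q^n\le2Q^n .$$

The properties of the last iterate follow from Step 2 and Lemma 2.1(b). ∎

**Corollary 3.1** Let Assumption 2.1 hold, and run Algorithm 2.1 with the stopping test $G(x_k)\le0$. If it has produced $m$ cuts, then

$$\min_{k\le m}G(x_k)\le\delta_m:=8\cdot2^{-(m/2)^{1/n}/K}.$$

If $G(\hat x)\le-\gamma<0$ for some $\hat x\in\Omega$, and $\omega=\max_\Omega f-\min_\Omega f$, then

$$0\le f^*-f(x_m)\le\omega\delta_m/\gamma .$$

If in addition $f$ is $\mu$-strongly convex, the solution $x^*$ satisfies $\|x_m-x^*\|^2\le2\omega\delta_m/(\mu\gamma)$.

**Proof.** For the first claim, apply Theorem 3.1 with $\varepsilon$ increasing to $\min_{k\le m}G(x_k)$.

For the second, take $k\le m$ with $G(x_k)\le\delta_m$ and put $t=G(x_k)/(G(x_k)+\gamma)$. The point $(1-t)x_k+t\hat x$ is feasible. So $f^*\le f(x_k)+t\omega\le f(x_m)+\omega\delta_m/\gamma$.

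Finally, $x_m$ minimizes $f$ on $P_m$ and $x^*\in P_m$. Strong convexity gives $f^*-f(x_m)\ge\frac\mu2\|x_m-x^*\|^2$. ∎

## 4. Applications

Let $X\subset R^p$ be a compact convex subset of the unit ball, and let $h$ be convex and 1-Lipschitz on $R^p$. Kelley's method starts from $x_0\in X$ and computes, for $k\ge1$,

$$x_k\in\arg\min_{x\in X}\ \max_{j<k}\lambda_j(x),\qquad\lambda_j(x)=h(x_j)+\langle\xi_j,x-x_j\rangle,\quad\xi_j\in\partial h(x_j). \tag{4}$$

We call $\max_{j<k}\lambda_j$ the *model* and denote its minimum by $\tau_k$. Note that $\tau_k\le\min_Xh$.

**Theorem 4.1** Suppose the minimizers in (4) are unique, or are chosen by the least norm rule or the lexicographic rule. For $0<\varepsilon\le1/2$ there is $k\le C_p\log^{p+1}(1/\varepsilon)$ with $h(x_k)-\tau_k\le\varepsilon$, where $C_p$ depends only on $p$.

**Proof.** Normalize $h(x_0)=0$. Consider (1) in the variables $(x,\tau)$, with $f=\tau$, the single constraint $h(x)-\tau\le0$, and

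$$\Omega=\{(x,\tau):x\in X,\ \lambda_0(x)\le\tau\le2\}.$$

The point $(x_0,0)$ is feasible, $\Omega$ lies in the ball of radius $\sqrt5$, and the constraint is $\sqrt2$-Lipschitz. Algorithm 2.1 with $\theta=1$ generates the points $(x_k,\tau_k)$. Apply Theorem 3.1 with $n=p+1$. ∎

Next let $V\subset R^p$ be compact and convex, and let $F$ be convex and differentiable on $R^p$. After scaling, $V$ lies in the unit ball and $\|\nabla F\|\le1$ on $V$. The fully corrective Frank–Wolfe method starts from $v_0\in V$ and chooses any

$$y_k\in\arg\min\{F(y):y\in\mathrm{conv}\{v_0,\dots,v_{k-1}\}\},\qquad v_k\in\arg\min_{v\in V}\langle\nabla F(y_k),v\rangle .$$

Its standard rate is $O(1/k)$ when $\nabla F$ is Lipschitz [7]. The rate is linear if, in addition, $F$ is strongly convex and $V$ is a polytope [9]. We use the known duality between inner and outer linearization [2].

**Theorem 4.2** In this setting, $F(y_k)-\min_VF\le\varepsilon$ for all $k\ge C_p\log^{p+1}(1/\varepsilon)$ and $0<\varepsilon\le1/2$, where $C_p$ depends only on $p$.

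**Proof.** Consider (1) in the variables $(x,\tau)$, with

$$f=F^*(x)+\tau,\qquad g((x,\tau),v)=-\langle x,v\rangle-\tau,$$

where $F^*$ is the convex conjugate. Let $\Omega$ be given by $\|x\|\le1$, $|\tau|\le1$ and the constraint for $v_0$. The origin is feasible. If $(x,\tau)$ satisfies the constraints for $v_0,\dots,v_{k-1}$, then

$$F^*(x)+\tau\ge\langle x,y_k\rangle-F(y_k)+\tau\ge-F(y_k).$$

Equality holds exactly when $x=\nabla F(y_k)$ and $\tau=-\langle\nabla F(y_k),y_k\rangle$. This point satisfies those constraints by the optimality of $y_k$. So it is the unique solution of the $k$th subproblem.

A most violated index at this point is $v_k$, and its violation is

$$\langle\nabla F(y_k),y_k-v_k\rangle\ge F(y_k)-\min_VF .$$

The function $f$ may take the value $+\infty$. This is harmless, because the proof of Lemma 2.1(c) needs only convexity, uniqueness and finiteness at the iterates. Hence the count in Theorem 3.1 applies with $n=p+1$. The claim follows since $F(y_k)$ is nonincreasing. ∎

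## 5. Worst-case examples

We now show that the exponents in Theorems 3.1 and 4.1 are sharp, the latter for $p\ge2$. Fix an integer $L\ge3$ and put $\rho=4^{-L}$. For $\sigma>0$ define

$$s_i=\sigma(1-2^{-i})\quad(0\le i\le L),\qquad A_i(d;\sigma)=2^{-i}(s_{i+1}-d)\quad(0\le i<L).$$

These affine functions force $L$ successive cuts inside an interval of length $\sigma$.

**Lemma 5.1**

(a) At $d=s_i$ we have $A_l\le0$ for $l<i$. If $i<L$, then $A_i$ is the unique largest of the $A_l$ there, and $2\rho\sigma\le A_i\le\sigma/2$.

(b) For $i\ge1$, $A_{i-1}(d;\sigma)\le0$ if and only if $d\ge s_i$.

(c) If $d\ge2\sigma$, then $A_i(d;\sigma)\le-8\rho\sigma$ for all $i$.

**Proof.** With $t=2^{-l}$ we have $A_l(s_i;\sigma)=\sigma t(2^{-i}-t/2)$, which gives (a). Part (b) is immediate. In (c), $A_i\le-2^{-L}\sigma\le-8\rho\sigma$. ∎

**Definition 5.1** An *$(m,\eta)$-example in $R^p$* consists of a compact convex set $X$ in the unit ball, a point $x_0\in X$, and a maximum $h$ of finitely many affine 1-Lipschitz functions, called *pieces*. We require that Kelley's method with the lexicographic rule has exactly one active piece at each of $x_0,\dots,x_m$, and that $h(x_k)\ge\min_Xh+\eta$ for $1\le k\le m$.

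**Lemma 5.2** There is an $(L^3,\rho^{18})$-example in $R^2$.

**Proof.** Let $X=\{(a,b):a^2\le b\le1\}$ and $x_0=(1,1)$; we rescale at the end. The affine function

$$d_c(a,b)=b-2ca+c^2=(a-c)^2+(b-a^2)$$

is at least $(a-c)^2$ on $X$. Put

$$\sigma=\rho^{10},\qquad\sigma'=\rho^{12},\qquad\kappa=\rho^{14},\qquad c_j=4^{-j}.$$

Let $s_i$ and $s_i'$ be the numbers above for $\sigma$ and $\sigma'$, and let $e_{ji}=c_j-\sqrt{s_i}$. The pieces of $h$ are

$$\begin{aligned}
\beta_j&=\kappa c_j(d_{c_j}-2c_j^2), &&1\le j\le L+1,\\
\beta_{j,i}&=\beta_j+\rho^3A_i(d_{c_j};\sigma), &&1\le j\le L,\ \ 0\le i<L,\\
\beta_{j,i,l}&=\beta_j+A_l(d_{e_{ji}};\sigma'), &&1\le j,i\le L,\ \ 0\le l<L.
\end{aligned}$$

For $i\ge1$, the set $\{x\in X:d_{c_j}(x)=s_i\}$ is a chord of the parabola with left end at $a=e_{ji}$. On this chord, $d_{e_{ji}}=2\sqrt{s_i}\,(a-e_{ji})$ increases from $0$ to $4s_i>\sigma'$. Let $u_{j,i,l}$, for $0\le l\le L$, be the point of the chord where $d_{e_{ji}}=s_l'$.

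*Group $j$* consists of $u_j=(c_j,c_j^2)$, followed by the points $u_{j,i,l}$ in lexicographic order of $(i,l)$. We claim that the method visits groups $1,\dots,L$ in order.

*The pieces $\beta_r$.* For $r\ge1$ we have $0\le d_{c_r}\le25/16$ on $X$. Hence

$$|\beta_r-\beta_{r'}|<\kappa\quad\text{on } X. \tag{5}$$

Moreover,

$$\beta_r(c_j,c_j^2)=\kappa c_j^3\,\psi(c_r/c_j),\qquad\psi(t)=t-2t^2-t^3 .$$

Here $\psi(t)\le-92$ for $t\ge4$, $\psi(1)=-2$, $\psi(1/4)=7/64$, and $\psi(t)\le1/16$ for $0<t\le1/16$.

A point of group $j$ has $d_{c_j}\le\sigma$, so both of its coordinates are within $\rho^5$ of those of $u_j$. This changes each $\beta_r$ by at most $\kappa\rho^5\le\kappa c_j^3/4096$. Consequently, on group $j$,

$$\beta_r<\beta_j\ \ (r<j),\qquad\beta_r<\beta_{j+1}\ \ (r\ne j+1),\qquad\beta_{j+1}\ge\kappa\rho^3/10 . \tag{6}$$

The formula with $j=0$ shows that $\beta_1$ is the unique largest $\beta_r$ at $x_0$. At the origin every $\beta_r$ is negative.

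*Remote pieces.* At a point of group $j$, call the pieces $\beta_{j,\cdot}$ *local*. At $u_{j,i,l}$, also call the pieces $\beta_{j,i,\cdot}$ local. All other pieces with two or three indices are *remote*. At $x_0$ and at the origin, all pieces with two or three indices are remote.

The numbers $c_1,\dots,c_L$ are at least $3\rho$ apart. The numbers $e_{ji}$, with $0\le i\le L$, are at least $4\rho^6$ apart, because

$$\sqrt{s_{i+1}}-\sqrt{s_i}\ge2^{-L-1}\sqrt\sigma\ge4\rho^6 .$$

The first coordinate of $u_{j,i,l}$ is within $\rho^6$ of $e_{ji}$, and that of $u_j$ equals $e_{j0}$. Also every $e_{ji}$ lies in $[\rho/2,1/4]$. So Lemma 5.1(c) applies to every remote piece, which is therefore at most $\beta_r-8\kappa$ for some $r$. By (5), a remote piece is smaller than every $\beta_r$.

*Active pieces.* By Lemma 5.1(a), at $u_{j,i,l}$ the largest local piece with three indices exceeds $\beta_j$ by at least $2\rho^{13}$ if $l<L$. The largest local piece with two indices exceeds $\beta_j$ by an amount in $[2\rho^{14},\rho^{13}/2]$ if $i<L$. If $l=L$ or $i=L$, respectively, these pieces are at most $\beta_j$. Together with (5) and (6), this determines the unique active piece.

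| Point | Active piece |
|---|---|
| $x_0$ | $\beta_1$ |
| $u_j$ | $\beta_{j,0}$ |
| $u_{j,i,l}$ with $l<L$ | $\beta_{j,i,l}$ |
| $u_{j,i,L}$ with $i<L$ | $\beta_{j,i}$ |
| $u_{j,L,L}$ | $\beta_{j+1}$ |

The same estimates show that, at each point of group $j$, all pieces collected earlier in the claimed order are at most $\beta_j$. So the model equals $\beta_j$ at that point.

*Minimizers of the model.* We argue by induction along the claimed order. Just after $\beta_j$ has been collected, the model is at least $\beta_j$, whose unique minimizer on $X$ is $u_j$. Equality holds at $u_j$, so $u_j$ is the next iterate.

Now suppose $u_{j,i,l}$ is next in the claimed order. The model is at least $\max\{\beta_j,\beta_{j,i-1}\}$. Both pieces are functions of $d_{c_j}$ alone. The first is strictly increasing, and the second is strictly decreasing because $\rho^32^{-L}>\kappa$. They agree at $d_{c_j}=s_i$. So their maximum is minimized exactly on the chord, and the model attains this minimum at $u_{j,i,l}$.

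If $l\ge1$, the piece $\beta_{j,i,l-1}$ excludes the part of the chord where $d_{e_{ji}}<s_l'$. Thus $u_{j,i,l}$ is the minimizer with smallest first coordinate. This proves the claim.

The groups contain more than $L^3$ points. At each of them $h\ge\rho^{17}/10$ by (6), whereas $h(0,0)<0$. All pieces are 2-Lipschitz and $X$ lies in the ball of radius 2. Replacing $X$ by $X/2$ and $h(x)$ by $h(2x)/4$ gives the required example, since $\rho^{17}/40\ge\rho^{18}$. ∎

Each further variable multiplies the number of iterations by at least $L$.

**Lemma 5.3** If there is an $(m,\eta)$-example in $R^p$ with $\eta\le1$, then there is an $(mL,\rho^2\eta^3)$-example in $R^{p+1}$.

**Proof.** Normalize $\min_Xh=0$. Then $0\le h\le2$ on $X$ and $-2\le\tau_k\le0$. For $1\le k<j\le m$ we have $\lambda_k(x_k)\ge\eta$ and $\lambda_k(x_j)\le\tau_j\le0$. Hence $\|x_j-x_k\|\ge\eta$.

Put $\sigma=\eta^2/2$, $\kappa=\rho\sigma/4$ and

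$$X'=\{(x,y):x\in X,\ \|x\|^2\le y\le2\},\qquad d_k(x,y)=y-2\langle x_k,x\rangle+\|x_k\|^2 .$$

Let $h'$ be the maximum of the old pieces multiplied by $\kappa$ and of the new pieces

$$\lambda_{k,i}=\kappa\tau_k+A_i(d_k;\sigma),\qquad1\le k\le m,\quad0\le i<L .$$

At $y=2$ we have $d_k\ge1\ge2\sigma$, so all new pieces are negative there. Hence $\min_{X'}h'=0$, and $\kappa\lambda_0$ is the only active piece at the starting point $(x_0,2)$.

We claim that the iterates are

$$u_{k,i}=(x_k,\|x_k\|^2+s_i),\qquad1\le k\le m,\quad0\le i\le L,$$

in lexicographic order of $(k,i)$.

At $u_{k,i}$ we have $d_j\ge\eta^2=2\sigma$ for $j\ne k$. So the pieces $\lambda_{j,\cdot}$ are at most $-32\kappa<\kappa\tau_k$ there. Also $d_k=s_i$. If $i<L$, Lemma 5.1(a) shows that the only active piece is $\lambda_{k,i}$, since its value is at least $\kappa\tau_k+8\kappa>\kappa h(x_k)$. If $i=L$, the only active piece is $\kappa\lambda_k$. In both cases, all pieces collected earlier are at most $\kappa\tau_k$ at $u_{k,i}$.

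When $u_{k,i}$ is next in the claimed order, the model is at least $\kappa\max_{j<k}\lambda_j(x)\ge\kappa\tau_k$, with equality at $u_{k,i}$. The $x$-part of any minimizer thus minimizes the old model, and the lexicographic rule selects $x=x_k$. By Lemma 5.1(b), or by the definition of $X'$ if $i=0$, the smallest possible $y$ is then $\|x_k\|^2+s_i$. This proves the claim.

There are at least $mL$ such iterates, and $h'\ge\kappa\eta$ at each. The set $X'$ lies in the ball of radius $\sqrt5$, and the pieces are $\sqrt5$-Lipschitz. After rescaling, the error is at least $\kappa\eta/5=\rho\eta^3/40\ge\rho^2\eta^3$. ∎

**Theorem 5.1** In each fixed dimension there is $c>0$ such that the following hold for all sufficiently small $\varepsilon$, with instances depending on $\varepsilon$.

(a) For $p\ge2$, there are a polytope $X$ in the unit ball of $R^p$, a point $x_0\in X$ and a convex, piecewise affine, 1-Lipschitz function $h$ for which the first $c\log^{p+1}(1/\varepsilon)$ iterates of (4) are uniquely determined and satisfy $h(x_k)>\min_Xh+\varepsilon$.

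(b) For $n\ge1$, there is a problem (1) satisfying Assumption 2.1, with $f$ and $g(\cdot,v)$ affine, for which the first $c\log^n(1/\varepsilon)$ iterates of Algorithm 2.1 with $\theta=1$ are the unique minimizers of $f$ in their subproblems and satisfy $G(x_k)>\varepsilon$. For $n\ge3$, Slater's condition can be imposed with a margin independent of $\varepsilon$.

**Proof.** (a) Lemmas 5.2 and 5.3 give an $(L^{p+1},\eta)$-example with $\eta=\rho^{E_p}$, where $E_2=18$ and $E_{p+1}=3E_p+2$. It remains to remove the ties.

Replace $X$ by the convex hull of $x_0$, these iterates and one minimizer of $h$. This changes neither the iterates nor the optimal value. Then add $\langle\zeta,x\rangle$ to every piece, where $\zeta=(\delta,\delta^2,\dots,\delta^p)$. The epigraph of each model over $X$ has finitely many vertices. So, for small $\delta>0$, the lexicographic minimizer of each of the finitely many models is the unique minimizer of the perturbed model. The subgradients are unique because only one piece is active.

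Take $\|\zeta\|\le\eta/4$ and divide the function by 2. It is then 1-Lipschitz, and the errors are at least $\eta/4$. Finally choose the largest $L$ with $4^{-E_pL}>4\varepsilon$.

(b) For $n\ge3$, use (a) with $p=n-1$ and $\min_Xh=0$. Let $V$ be the set of pieces $\lambda$, and put

$$f=\tau,\qquad g((x,\tau),\lambda)=\lambda(x)-\tau,\qquad\Omega=\{(x,\tau):x\in X,\ \lambda_0(x)\le\tau\le3\}.$$

The iterates are $(x_k,\tau_k)$, with violation $h(x_k)-\tau_k\ge h(x_k)$. Also $G\le-1$ when $\tau=3$. Rescaling by constants gives Assumption 2.1.

For $n=1$, take $\Omega=[0,1]$, $f(x)=x$ and the constraints $A_i(x;1)\le0$. Lemma 5.1 gives $L$ iterates with violation at least $2\rho$.

For $n=2$, use the unscaled data of Lemma 5.2. Take $\Omega=X$, $f=d_{c_1}$ and the constraints $\beta_{1,i}-\beta_1\le0$ and $\beta_{1,i,l}-\beta_1\le0$. The origin is feasible. By Lemma 5.1(b) and the estimates in the proof of Lemma 5.2, the lexicographic rule visits group 1. This gives at least $L^2$ iterates with violation at least $2\rho^{14}$. Remove the ties as in (a), by passing to a polytope and perturbing $f$, and rescale.

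In both cases choose $L$ proportional to $\log(1/\varepsilon)$. ∎

The last result shows that neither the selection rule nor the linearization can be omitted. Part (a) is a routine packing example. Part (b) shows that adding the whole constraint, as in [3], can be much slower than adding its linearization.

**Theorem 5.2** Let $n\ge2$ and $\theta=1$. For all small $\varepsilon$, each of the following variants of Algorithm 2.1 can take at least $c_n\varepsilon^{-(n-1)/2}$ iterations under Assumption 2.1, where $c_n>0$.

(a) Step 1 returns an arbitrary minimizer of $f$.

(b) Step 4 adds $g(x,v_k)\le0$ instead of $\ell_k(x)\le0$. This holds even if $f$ is linear and all subproblems have unique solutions.

**Proof.** Choose unit vectors $u_1,\dots,u_{m+1}$ at mutual distance at least $2\sqrt\varepsilon$, with $m\ge c_n\varepsilon^{-(n-1)/2}$. Let $\Omega$ be their convex hull and $V=\{1,\dots,m\}$. The function $\gamma_k(x)=\langle u_k,x\rangle-1+2\varepsilon$ equals $2\varepsilon$ at $u_k$ and is nonpositive at every other $u_j$.

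For (a), take $f=0$ and $g(\cdot,k)=\gamma_k$. Then $u_{m+1}$ is feasible and $u_1,\dots,u_m$ is an admissible sequence of iterates.

For (b), choose a linear $f$ with distinct values at the $u_j$, and number the points so that these values increase. Put

$$S_k=\mathrm{conv}\{u_{k+1},\dots,u_{m+1}\},\qquad g(x,k)=\max\{\gamma_k(x),\tfrac\varepsilon2\,\mathrm{dist}(x,S_k)\}.$$

At $u_k$, constraint $k$ has value $2\varepsilon$ and all others have value at most $\varepsilon$. The first $k$ constraints define exactly $S_k$, on which $u_{k+1}$ is the unique minimizer of $f$. Hence the method visits $u_1,\dots,u_m$. ∎

## 6. Final remarks

For feasible convex semi-infinite programs with uniformly Lipschitz constraints on a compact domain, the linearized exchange method with a selection rule uses $\Theta(\log^n(1/\varepsilon))$ indices in the worst case, for fixed $n$. It needs no grid and no guess of the active set, and the bound does not depend on the index set.

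The results have the following limits.

- They count iterations. Each iteration solves a convex subproblem and solves the lower-level problem to within the factor $\theta$.
- For fixed $\theta$ the constant $K^n$ is $n^{O(n^2)}$, and its correct order remains open. The center of gravity method needs only $O(n\log(1/\varepsilon))$ cuts [12], so the bounds describe the classical methods and not the complexity of the problem class.
- The hard instances depend on $\varepsilon$.
- Constraints that are nonconvex in $x$, such as some of those tested in [18], are not covered.
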